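# The sample complexity of learning a photodetector with Gaussian light

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the task of learning an unknown coarse-grained photodetector on $n$ modes, with photon-number cutoff $K$, from its response to Gaussian circuits. The best known bound on the sample complexity scales as the number of parameters, $(K+1)^n$. We determine the sample complexity at fixed accuracy for all $n$ and $K$, with no restriction on the energy or entanglement of the probes. For fixed $K$ it is $\exp\Theta(n^{(K+1)/(K+2)})$, hence subexponential. It becomes exponential only at $K\approx\log n/\log\log n$, and it is $\Theta(K^{2/3})^n$ for large $K$. The proof rests on two sharp inequalities for multimode Gaussian states. The first is a worst-case birthday bound: in particular, a Gaussian state that is collision-free with constant probability has $O(n^{2/3})$ photons on average. The second gives the largest fidelity between a Gaussian state and any multimode Fock state, up to a constant factor per mode.

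## 1 Introduction

Photon-number-resolving detectors are the main non-Gaussian element of present photonic processors. They are usually characterized with Gaussian light [1], which is much easier to prepare than the Fock states they are built to distinguish. It is therefore natural to ask how much data is needed to predict the response of a detector to such light.

Statistical learning theory measures this cost by the sample complexity (SC). Aaronson [2] showed that the SC of learning a quantum state is logarithmic in the dimension, whereas Cheng, Hsieh and Yeh [3] found it to be linear in the dimension for a measurement. Rosati [4] extended this theory to continuous-variable (CV) circuits and obtained bounds polynomial in the number of modes $n$, with one exception. For a coarse-grained photodetector with cutoff $K$, probed by Gaussian states and channels, the pseudo-dimension is $(K+1)^n$, and the resulting SC bound is exponential. Later work on CV learning has concentrated on states and unitaries (see [5, 6]). To the best of our knowledge this bound has not been improved.

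A parameter count does not say how many parameters can be seen at finite precision. This leads to our question: *how many photodetection patterns can Gaussian light tell apart?*

In this article we answer it for all $n$ and $K$. At fixed accuracy the SC is $(1+\Theta(\mu s))^{n/2}$, up to a constant factor, where $\mu$ and $s$ are explicit functions of $n$ and $K$. They are the photon number and the squeezing that a probe can usefully spend on each mode. Product probes attain this value, and the main work is to show that multimode entanglement cannot improve on it. For this we prove two inequalities of independent interest.

The first bounds the probability that no mode exceeds the cutoff. The bosonic birthday paradox [7, 8], also used in Gaussian boson sampling [9], concerns Haar-random interferometers, where $(K+1)$-fold collisions appear at about $n^{K/(K+1)}$ photons. In a single mode, interference between displacement and squeezing is known to suppress a chosen multiphoton amplitude [10, 11]. We show that the threshold over *all* Gaussian states is $n^{(K+1)/(K+2)}$. Thus the best Gaussian state gains exactly one unit of cutoff over a random interferometer.

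The second bounds the probability of a single pattern, i.e., the Gaussian fidelity of a Fock state. This quantity is used to certify and quantify non-Gaussianity [12, 13]. Hahn et al. [14] found that it is not multiplicative, already for $|1,1\rangle$, so single-mode values do not control it. We show that it is of order $(k+1)^{-1/3}$ for each mode with $k$ photons, for any number of modes.

In Sec. 2 we define the problem and state our results. In Sec. 3 we reduce the SC to two counting problems (3.1), prove the inequalities above (3.2), and derive the upper (3.3) and lower (3.4) bounds. Sec. 4 treats other probes and detectors, and Sec. 5 concludes. One variance estimate is proved in Appendix A.

## 2 Problem setting and results summary

### 2.1 Learning a photodetector from measurement outcomes

Let $n,K\ge1$ and $\mathcal B:=\{0,\dots,K\}^n$. For an $n$-mode state $\rho$, write $p_\rho(\mathbf k):=\langle\mathbf k|\rho|\mathbf k\rangle$ for its photon-number distribution. A coarse-grained photodetector is an operator
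$$M_q:=\sum_{\mathbf k\in\mathcal B}q_{\mathbf k}|\mathbf k\rangle\langle\mathbf k|,\qquad 0\le q_{\mathbf k}\le1 .$$
As in [4], it rejects whenever some mode has more than $K$ photons. Other conventions are discussed in Sec. 4.2. A Gaussian state followed by a Gaussian channel is again a Gaussian state, so the relevant function class is
$$\mathcal F(n,K):=\{f_q:\rho\mapsto{\rm Tr}[M_q\rho]\},$$
with the $n$-mode Gaussian states as inputs.

**Definition 1** (Detector learnability). A learner receives $T$ independent samples $(\rho_t,b_t)$. Here $\rho_t\sim Q$ is the description of a Gaussian state, and the bit $b_t$ equals $1$ with probability $f_q(\rho_t)$. The SC $T_0(n,K,\epsilon)$ is the least $T$ for which some learner outputs a function $h$ with
$$\mathbb E\,|h(\rho)-f_q(\rho)|\le\epsilon$$
for all $q$ and $Q$. The expectation is over the samples and a fresh $\rho\sim Q$.

### 2.2 Gaussian states

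Logarithms are natural. The letters $c,C$ denote positive universal constants, and $C_\eta$ denotes a number between $1$ and $(2/\eta)^C$ that depends only on $\eta\in(0,1)$. All of them may change from line to line.

Mode $j$ has annihilation operator $a_j$ and mean photon number $\bar n_j$, and we write $\Delta a_j:=a_j-\langle a_j\rangle$. The vacuum has covariance matrix $V=\frac12I$. We use the following standard facts [15].

**(G1) Normal form.** A pure Gaussian state is obtained from a product of squeezed vacua, with parameters $r_i\ge0$, by a passive unitary and a displacement. Its covariance matrix has eigenvalues $\frac12e^{\pm2r_i}$, and $\sum_i\sinh^2r_i\le\sum_j\bar n_j$. Every covariance matrix satisfies $V\ge V_0$ for some pure $V_0$. For any such $V_0$, a Gaussian state with covariance $V$ is a mixture of pure Gaussian states with covariance $V_0$ and Gaussian-distributed mean.

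**(G2) Loss.** The channel $\mathcal L$ with transmissivity $\frac12$ on each mode maps $V$ to $\frac12V+\frac14I$. It deletes each photon independently with probability $\frac12$, so $p_{\mathcal L(\rho)}(\mathcal B)\ge p_\rho(\mathcal B)$.

**(G3) Heterodyne detection.** For a Gaussian state, the outcome $\beta\in\mathbb C^n$ is such that $\sqrt2({\rm Re}\,\beta,{\rm Im}\,\beta)$ is Gaussian with covariance $V+\frac12I$. For any state and $0\le t<1$,
$$\mathbb E\,e^{t|\beta_j|^2}=\mathbb E\,(1-t)^{-k_j-1}.$$

**(G4) Quasi-particles.** A pure Gaussian state $\Omega$ is the vacuum of a Fock space of quasi-particles. A linear combination $L$ of centred quadratures equals $A^\dagger(L\Omega)+A(L^\dagger\Omega)$, where $A^\dagger(u)$ creates the one-particle vector $u$. On vectors with at most $l$ quasi-particles, $A^\dagger(u)$ and $A(u)$ have norm at most $\sqrt{l+1}\,\|u\|$.

**(G5) Entropy.** A mode with mean photon number $y$ has entropy at most $g(y):=(y+1)\log(y+1)-y\log y$. The function $g$ is increasing and concave.

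### 2.3 Results summary

Define
$$\mu:=K\,n^{-1/(K+2)},\qquad s:=\min\Big\{K^{1/3},\;1+\frac K{\log2n}\Big\}.$$

**Theorem 1** (Sample complexity). *For all $n,K\ge1$ and $0<\epsilon\le\frac1{10}$,*
$$c\,(1+c\,\mu s)^{n/2}\le T_0(n,K,\epsilon)\le C_\epsilon\,(1+C_\epsilon\,\mu s)^{n/2}.$$
*The same bounds hold for the $\epsilon$-fat-shattering dimension of $\mathcal F(n,K)$.*

The four regimes contained in this formula are listed in Table 1. For example, the SC is $\exp\Theta(n^{2/3})$ for $K=1$, and $\Theta(K^{2n/3})$ for fixed $n$.

| Cutoff | $\log T_0$ | Probes attaining it |
|---|---|---|
| $K^{K+2}\le n$ | $\Theta\big(Kn^{(K+1)/(K+2)}\big)+O(1)$ | weak, antibunched |
| $K^{K+2}\ge n$ and $K\le\log2n$ | $\frac12n\log\mu+O(n)$ | coherent |
| $\log2n\le K\le(\log2n)^{3/2}$ | $n\log\big(K/\sqrt{\log2n}\big)+O(n)$ | squeezed, $e^{2r}\asymp K/\log2n$ |
| $K\ge(\log2n)^{3/2}$ | $\frac23n\log K+O(n)$ | squeezed, $e^{2r}\asymp K^{1/3}$ |

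*Table 1: SC of learning a photodetector with Gaussian probes, at fixed $\epsilon$. The parameter count of [4] gives $n\log(K+1)$ in every row.*

The upper bound follows from the next two theorems.

**Theorem 2** (Gaussian birthday bound). *Every $n$-mode Gaussian state $\rho$ satisfies*
$$p_\rho(\mathcal B)\le C\left(\frac{K}{\|\bar{\mathbf n}\|_{K+2}}\right)^{1/2},\qquad\|\bar{\mathbf n}\|_{K+2}:=\Big(\sum_j\bar n_j^{K+2}\Big)^{1/(K+2)}.$$

The index $K+2$, the factor $K$ and the exponent $\frac12$ are all optimal (Sec. 3.4). By the power-mean inequality, Theorem 2 gives
$$p_\rho(\mathcal B)\ge\eta\quad\Longrightarrow\quad\frac1n\sum_j\bar n_j\le\Big(\frac1n\sum_j\bar n_j^2\Big)^{1/2}\le\frac{C\mu}{\eta^2}.\tag{1}$$

**Theorem 3** (Gaussian fidelity of Fock states). *For every $n$ and every pattern $\mathbf k$,*
$$c^n\prod_j(k_j+1)^{-1/3}\le\sup_{\rho\ \rm Gaussian}p_\rho(\mathbf k)\le C^n\prod_j(k_j+1)^{-1/3}.$$

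We will also use the elementary bounds
$$n\mu\ge1,\qquad\mu\le K,\qquad1\le s\le\max\{2,(e\mu)^{1/3}\}.\tag{2}$$
For the last one, note that $K\le\log2n$ gives $s\le2$, while $K\ge\log2n$ gives $\mu\ge K/e$.

## 3 Sample complexity of photodetection measurements

### 3.1 Bounding the SC with envelopes and codes

**Definition 2** (Fat-shattering dimension). Inputs $\rho_1,\dots,\rho_T$ are $\epsilon$-shattered if there are thresholds $\vartheta_t$ such that, for all signs $\varepsilon_t=\pm1$, some $q$ satisfies $\varepsilon_t(f_q(\rho_t)-\vartheta_t)\ge\epsilon$ for all $t$. The largest such $T$ is ${\rm fat}_{\mathcal F}(\epsilon)$.

**Definition 3** (Envelopes and codes). An *$\eta$-envelope* is a function $w:\mathcal B\to[0,\infty)$ such that
$$\sum_{\mathbf k\in\mathcal B}\big(p_\rho(\mathbf k)-w(\mathbf k)\big)_+\le\eta\quad\text{for all Gaussian }\rho.\tag{3}$$
We denote by $Z_\eta$ the least mass $\sum_{\mathbf k}w(\mathbf k)$ of an $\eta$-envelope. A *code of size $N$* consists of Gaussian states $\rho_1,\dots,\rho_N$ and disjoint sets $D_1,\dots,D_N\subseteq\mathcal B$ with $p_{\rho_i}(D_i)\ge\frac34$.

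The quantity $Z_\eta$ is a smoothed version of the Shtarkov sum [16]. The left side of (3) is convex in $\rho$ and at most $p_\rho(\mathcal B)$. Hence it suffices to check (3) on pure Gaussian states $G$ with $p_G(\mathcal B)\ge\eta$. We call these states *$\eta$-visible*.

**Lemma 1.** *We have ${\rm fat}_{\mathcal F}(\epsilon)\le4Z_{\epsilon/2}/\epsilon^2$, and $T_0\le\lceil Z_\eta/\eta^2\rceil$ for $\eta=c\epsilon^2$.*

*Proof.* Fix $\rho_1,\dots,\rho_T$ and an optimal $\eta$-envelope $w$, and put $\tilde p_t:=\min\{p_{\rho_t},w\}$ on $\mathcal B$. For uniformly random signs,
$$\begin{aligned}\mathbb E\sup_q\Big|\sum_t\varepsilon_tf_q(\rho_t)\Big|&\le\eta T+\sum_{\mathbf k}\mathbb E\Big|\sum_t\varepsilon_t\tilde p_t(\mathbf k)\Big|\\&\le\eta T+\sum_{\mathbf k}\Big(w(\mathbf k)\sum_t\tilde p_t(\mathbf k)\Big)^{1/2}\le\eta T+\sqrt{Z_\eta T}.\end{aligned}\tag{4}$$
On an $\epsilon$-shattered set the left side is at least $\epsilon T$. Taking $\eta=\epsilon/2$ gives the first claim.

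For the second we use the standard symmetrization and contraction bound [17]. For a $[0,1]$-valued class containing the regression function, the least-squares estimator has mean squared error at most $C/T$ times the largest value of the left side of (4). Thus $\mathbb E(h-f_q)^2\le C(\eta+\sqrt{Z_\eta/T})\le\epsilon^2$ for the stated $\eta$ and $T$. ∎

**Lemma 2.** *If a code of size $N$ exists, then ${\rm fat}_{\mathcal F}(\frac14)\ge N$, and $T_0>N/2$ for $\epsilon\le\frac1{10}$.*

*Proof.* Taking $q$ to be the indicator of a union of sets $D_i$ shatters the code at scale $\frac14$, with thresholds $\frac12$.

The set of vectors $(f_q(\rho_i))_{i\le N}$ is compact and convex. By shattering, every linear functional has a maximum on it at least as large as on the cube $[\frac14,\frac34]^N$, so it contains this cube. Choose $q$ so that the vector is a uniformly random vertex of the cube, and let $Q$ be uniform on the code. If $T\le N/2$, the fresh probe is unseen with probability at least $\frac12$. In that case the expected error is at least $\frac14$, so the overall error is at least $\frac18$. ∎

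### 3.2 Photon statistics of multimode Gaussian states

#### 3.2.1 The probability of a single pattern

Two copies of a pure Gaussian state remain uncorrelated after a beam splitter. This property underlies Lieb's doubling argument [18] and tests of Gaussianity [19]. We use it to bound the fidelity by a Schmidt coefficient, which is multiplicative. We need the following estimate.

**Lemma 3** ([20, Theorem 1]). *The $L^2$-normalized spherical harmonics of degree $k\ge1$ satisfy $|\sin^2\theta\cos\theta|^{1/6}\,|Y_k^l(\theta,\varphi)|\le Ck^{1/6}$ for all $|l|\le k$.*

*Proof of Theorem 3.* For the upper bound we may take a pure state $G$, by (G1). Let $U=\exp\big[\frac\pi8(a^\dagger a'-aa'^\dagger)\big]$, and apply it to each pair of corresponding modes of two copies of $G$. This preserves the covariance matrix $V\oplus V$, so $U^{\otimes n}|G,G\rangle=|G_1,G_2\rangle$ is a product across the two copies. Therefore
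$$p_G(\mathbf k)=|\langle G,G|\mathbf k,\mathbf k\rangle|=|\langle G_1,G_2|U^{\otimes n}|\mathbf k,\mathbf k\rangle|$$
is at most the largest Schmidt amplitude of $\bigotimes_jU|k_j,k_j\rangle$. This is the product of the largest Schmidt amplitudes of the factors.

In the Schwinger representation, $|k+l,k-l\rangle$ is the state of spin $k$ and projection $l$, and $U$ is a rotation by $\pi/4$ about the $y$ axis. The Schmidt amplitudes of $U|k,k\rangle$ are thus
$$|\langle k+l,k-l|U|k,k\rangle|=\sqrt{\frac{4\pi}{2k+1}}\,\big|Y_k^l(\tfrac\pi4,0)\big|\le C(k+1)^{-1/3}.$$
This proves the upper bound. An unbalanced beam splitter is needed here, since Lemma 3 degenerates at $\theta=\pi/2$.

For the lower bound, product states reduce the claim to $n=1$. The wavefunction $\psi_k$ of $|k\rangle$ satisfies $|\psi_k|\le Ck^{-1/12}$, and
$$k^{1/12}\psi_k\big(\sqrt{2k+1}+k^{-1/6}u\big)\to2^{1/4}{\rm Ai}(\sqrt2u)$$
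for each $u$ as $k\to\infty$ [21, Ch. VIII]. Fix a normalized centred Gaussian $\varphi$ so narrow that $\int{\rm Ai}(\sqrt2u)\varphi(u)\,du>0$. By dominated convergence, the Gaussian state $k^{1/12}\varphi\big(k^{1/6}(x-\sqrt{2k+1})\big)$ has overlap at least $ck^{-1/6}$ with $\psi_k$ for large $k$. Coherent states cover the finitely many remaining $k$. ∎

#### 3.2.2 The probability of staying below the cutoff

Set $d:=K+1\ge2$. We call a pure Gaussian state *mild* if $\frac14I\le V\le I$. Its displacement is unrestricted. For a mild state we write
$$\alpha_j:=\langle a_j\rangle,\qquad y_j:=\langle\Delta a_j^\dagger\Delta a_j\rangle\le\tfrac12,\qquad m_j:=|\alpha_j|^2+y_j .$$
We first treat mild states by a second-moment argument. Loss reduces the general case to this one.

**Lemma 4.** *For every Gaussian $\rho$, the state $\mathcal L(\rho)$ is a mixture of mild states $\Omega_\alpha$ with a common covariance matrix and Gaussian-distributed displacement $\alpha$. If $\rho$ is pure with squeezing parameters $r_i$, those of $\Omega_\alpha$ are given by $e^{2r_i'}=1+\tanh r_i$.*

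*Proof.* Let $V\ge V_0$, with $V_0$ pure and of parameters $r_i$. The matrix $\frac12V_0+\frac14I$ has eigenvalues $\frac14(1+e^{\pm2r_i})$. With $r_i'$ as stated,
$$\tfrac12e^{-2r_i'}=\tfrac14(1+e^{-2r_i}),\qquad\tfrac12e^{2r_i'}\le\tfrac14(1+e^{2r_i}),\qquad e^{2r_i'}\le2.$$
So the covariance of $\mathcal L(\rho)$ dominates a mild one with the same eigenvectors as $V_0$. Now apply (G1). ∎

**Lemma 5.** *In a mild state, Hermitian polynomials $F_j$ in $a_j,a_j^\dagger$ satisfy ${\rm Var}\big(\sum_jF_j\big)\le48\sum_j{\rm Var}(F_j)$.*

The proof is in Appendix A. We apply this lemma to $F_j:=a_j^{\dagger d}a_j^d/d!$. This operator takes the value $\binom{k_j}d$ on $|\mathbf k\rangle$, so it vanishes on $\mathcal B$. Part (ii) of the next lemma says that interference can cancel only one order in the intensity.

**Lemma 6.** *In a mild state, $x_j:=\langle F_j\rangle$ satisfies*

*(i) $y_j^d\le x_j$;*

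*(ii) $|\alpha_j|^{2(d+1)}\le(8e)^{2d}\,d!\,(|\alpha_j|^2+2)\,x_j$;*

*(iii) $\langle F_j^2\rangle\le(|\alpha_j|+3\sqrt d)^{2d}\,x_j/d!$.*

*Proof.* Call the state $\Omega$, drop the index $j$, and note that $\|a^d\Omega\|^2=d!\,x$.

(i) By (G4), the component of $a^d\Omega$ with $d$ quasi-particles is $A^\dagger(\Delta a\,\Omega)^d\Omega$. Its squared norm is $d!\,y^d$.

(ii) Assume $\alpha\ne0$, and put $\omega_l:=\langle a^l\rangle/\alpha^l$ and $z:=\langle\Delta a^2\rangle/\alpha^2$. From $\langle e^{ta}\rangle=\exp(t\alpha+t^2\langle\Delta a^2\rangle/2)$ we get
$$\omega_0=\omega_1=1,\qquad\omega_{l+1}=\omega_l+lz\,\omega_{l-1}.$$
Let $\omega_l^*:=\max\{|\omega_l|,|\omega_{l+1}|\}$. We claim that $\omega_d^*\ge(8e)^{-d}$.

If $|z|\le1/(4d)$, induction gives $|\omega_{l+1}|\ge|\omega_l|-\frac14|\omega_{l-1}|\ge\frac12|\omega_l|$ for $l\le d$, so $|\omega_d|\ge2^{-d}$. Otherwise we solve the recurrence for $\omega_{l-1}$, which gives $\omega_{l-1}^*\le(8d/l)\,\omega_l^*$ for $1\le l\le d$. Then $1\le(8d)^d\omega_d^*/d!\le(8e)^d\omega_d^*$, proving the claim.

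By Cauchy–Schwarz, $|\langle a^d\rangle|^2\le d!\,x$ and $|\langle a^{d+1}\rangle|^2\le\|a^\dagger\Omega\|^2d!\,x\le(|\alpha|^2+2)\,d!\,x$. Hence $|\alpha|^{2(d+1)}(\omega_d^*)^2\le(|\alpha|^2+2)\,d!\,x$.

(iii) The vector $a^d\Omega$ has at most $d$ quasi-particles. On vectors with fewer than $2d$ of them, $a^\dagger$ has norm at most $|\alpha|+\sqrt{2d}\,(\sqrt{1+y}+\sqrt y)\le|\alpha|+3\sqrt d$. Apply this $d$ times in $\langle F^2\rangle=\|a^{\dagger d}a^d\Omega\|^2/d!^2$. ∎

**Lemma 7.** *A mild state $\Omega$ with $P:=p_\Omega(\mathcal B)>0$ satisfies*
$$\|\mathbf y\|_d\le CP^{-3/2},\qquad\|\mathbf m\|_{d+1}\le Cd\,P^{-3/2}.$$

*Proof.* Let $\Pi$ project onto the patterns in $\mathcal B$. Since $\|\Pi a_j^\dagger\|\le\sqrt K$,
$$|\alpha_j|\sqrt P=\|\Pi(a_j^\dagger-\Delta a_j^\dagger)\Omega\|\le\sqrt K+\sqrt{3/2}\le2\sqrt d.$$
Let $X:=\sum_jx_j$, which we may assume positive. The observable $\sum_jF_j$ has mean $X$ and vanishes with probability $P$. Chebyshev's inequality, Lemma 5 and Lemma 6(iii) give
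$$P\le\frac{48}{X^2}\sum_j\langle F_j^2\rangle\le\frac{48}{X}\,\frac{(25d/P)^d}{d!}.$$
Hence $X\le48\,(25e)^dP^{-d-1}$. Summing parts (i) and (ii) of Lemma 6 over $j$, and using $|\alpha_j|^2+2\le5d/P$, we obtain
$$\sum_jy_j^d\le C^dP^{-d-1},\qquad\sum_j|\alpha_j|^{2(d+1)}\le(Cd)^{d+1}P^{-d-2}.$$
The claim follows because $d\ge2$ and $\|\mathbf y\|_{d+1}\le\|\mathbf y\|_d$. ∎

*Proof of Theorem 2.* Decompose $\mathcal L(\rho)$ as in Lemma 4. Then $m_j=|\alpha_j|^2+y_j$ is a random variable with mean $\bar n_j/2$.

Every real Gaussian variable $\xi$, of any mean and variance, satisfies $\Pr(\xi^2<t\,\mathbb E\xi^2)\le C\sqrt t$. The variable $m_j$ is a sum of three such squares, one of which contributes at least a third of the mean. Thus $\Pr(m_j<2t\bar n_j)\le C\sqrt t$.

Give mode $j$ the weight $\bar n_j^{d+1}/\|\bar{\mathbf n}\|_{d+1}^{d+1}$. By Markov's inequality, the modes with $m_j<2t\bar n_j$ have total weight at most $\frac12$, except with probability $C\sqrt t$. When this weight is at most $\frac12$, the remaining modes give $\|\mathbf m\|_{d+1}>t\|\bar{\mathbf n}\|_{d+1}$. Therefore
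$$\Pr\big(\|\mathbf m\|_{d+1}\le t\|\bar{\mathbf n}\|_{d+1}\big)\le C\sqrt t\qquad\text{for all }t>0.$$
Combining this with (G2) and Lemma 7,
$$\begin{aligned}p_\rho(\mathcal B)\le\mathbb E_\alpha\,p_{\Omega_\alpha}(\mathcal B)&\le\int_0^1\Pr\big(\|\mathbf m\|_{d+1}\le Cd\,u^{-3/2}\big)\,{\rm d}u\\&\le C\Big(\frac d{\|\bar{\mathbf n}\|_{d+1}}\Big)^{1/2}\int_0^1u^{-3/4}\,{\rm d}u.\end{aligned}$$
The last integral is finite and $d\le2K$. ∎

#### 3.2.3 Squeezing below the cutoff

The cutoff also limits squeezing, because the antisqueezed quadratures must not overflow any of the $n$ modes.

**Lemma 8.** *An $\eta$-visible state satisfies $\prod_ie^{2r_i}\le\big(C_\eta(1+K/\log2n)\big)^n$.*

*Proof.* Call the state $G$, and let $\Psi:=\Pi G/\|\Pi G\|$. Let $\Lambda$ be the measurement operator of the heterodyne event $\max_j|\beta_j|^2\le b^2/2$, where
$$b^2:=4\log(4n2^d/\eta)\le C_\eta(K+\log2n).$$
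In the state $\Psi$, (G3) gives $\mathbb Ee^{|\beta_j|^2/2}\le2^d$. By a union bound, $\langle\Psi|(1-\Lambda)|\Psi\rangle\le\eta/4$. Then
$$\sqrt\eta\le\langle\Psi|G\rangle\le\langle G|\Lambda|G\rangle^{1/2}+\langle\Psi|(1-\Lambda)|\Psi\rangle^{1/2}$$
shows that $\langle G|\Lambda|G\rangle\ge\eta/4$. So a Gaussian vector with covariance $\Sigma=V+\frac12I$ lies in $[-b,b]^{2n}$ with probability at least $\eta/4$.

The principal $n\times n$ minors of $\Sigma$ sum to the $n$-th elementary symmetric polynomial of its eigenvalues, which is at least $\prod_i\frac12e^{2r_i}$. There are at most $4^n$ such minors, so one of them is at least $8^{-n}\prod_ie^{2r_i}$. This minor equals $\prod_i\sigma_i^2$, where $\sigma_i^2$ is the variance of the $i$-th selected coordinate conditioned on the previous ones.

Put $\phi(u):=-\log\Pr(|\xi|\le u)$, with $\xi$ standard normal. A Gaussian of given variance is most likely to lie in $[-b,b]$ when it is centred. Successive conditioning therefore gives
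$$\sum_i\phi(b/\sigma_i)\le\log(4/\eta).$$

Let $u_0:=\sqrt{\log2n}$. We claim that $\log(u_0/u)\le Cn\,\phi(u)$ for all $u>0$. This is trivial for $u\ge u_0$. For $u<u_0$ it follows from $\phi(u)\ge\log(1/u)$ and $\phi(u)\ge\Pr(|\xi|>u_0)\ge cn^{-3/4}$. Summing over $i$ gives $\prod_i(u_0\sigma_i/b)\le C_\eta^n$, which proves the lemma. ∎

### 3.3 SC upper bounds

We construct two envelopes. The first suffices when $\mu$ is bounded away from zero.

**Lemma 9.** *For all $n$ and $K$, $Z_\eta\le\big(C_\eta(1+\mu)s\big)^{n/2}$.*

*Proof.* Write $|\mathbf k|:=\sum_jk_j$. By (1) and Markov's inequality, there is $E=C_\eta(1+\mu)$ such that every $\eta$-visible state has $\Pr(|\mathbf k|>nE)\le\eta$. So any pointwise bound on the distributions of these states, restricted to $|\mathbf k|\le nE$, is an $\eta$-envelope. For $\lambda\in\{\frac13,\frac12\}$,
$$\sum_{|\mathbf k|\le nE}\prod_j(k_j+1)^{-\lambda}\le e^n\Big(\sum_{k\ge0}(k+1)^{-\lambda}e^{-k/E}\Big)^n\le(CE^{1-\lambda})^n.\tag{5}$$
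Theorem 3 and (5) give $Z_\eta\le(CE^{2/3})^n\le\big(C_\eta(1+\mu)K^{1/3}\big)^{n/2}$.

For a second pointwise bound we expand in coherent states. The factor $e^r$ that appears is the robustness of nonclassicality of a squeezed state [22]. A squeezed vacuum has wavefunction $e^{r/2}\,\mathbb E\,\psi_0(x-\xi)$, with $\xi$ centred normal of variance $e^{2r}-1$. By (G1), the vector $G$ is then $\prod_ie^{r_i/2}$ times an average of coherent states with phases. A Poisson distribution gives $k$ a probability of at most $e^{-k}k^k/k!\le(k+1)^{-1/2}$. Hence
$$p_G(\mathbf k)\le\prod_ie^{r_i}\prod_j(k_j+1)^{-1/2}.$$
Lemma 8 and (5) now give $Z_\eta\le\big(C_\eta(1+\mu)(1+K/\log2n)\big)^{n/2}$. The smaller of the two bounds is the claim. ∎

When $\mu$ is small, counting the patterns with $O(n\mu)$ photons would lose a factor $\log(1/\mu)$ in the exponent. We avoid this loss by showing that a visible state has little control over which modes its photons occupy.

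**Lemma 10.** *If $\mu\le1$, then $Z_\eta\le\exp(C_\eta n\mu)$.*

*Proof.* Let $\tau$ be the geometric distribution of mean $\mu$, and let $\pi:=(\tau*\tau)^{\otimes n}$. We show that every $\eta$-visible $G$ has relative entropy
$$D(p_G\|\pi)\le C_\eta n\mu.\tag{6}$$
This suffices. Indeed, $\mathbb E_{p_G}(\log(p_G/\pi))_+\le D(p_G\|\pi)+1$. By Markov's inequality, $w=\pi\exp[(C_\eta n\mu+1)/\eta]$ is then an $\eta$-envelope, and $n\mu\ge1$.

*Step 1: splitting the light.* Mix each mode of $G$ with vacuum on a balanced beam splitter. The counts $\mathbf k',\mathbf k''$ of the two outputs each have law $p_{\mathcal L(G)}$, and their sum has law $p_G$. The joint output is pure, so $I(\mathbf k':\mathbf k'')\le2S(\mathcal L(G))$, where $S$ is the von Neumann entropy. By data processing, convexity and Lemma 4,
$$\begin{aligned}D(p_G\|\pi)&\le I(\mathbf k':\mathbf k'')+2D(p_{\mathcal L(G)}\|\tau^{\otimes n})\\&\le2S(\mathcal L(G))+2\,\mathbb E_\alpha D(p_{\Omega_\alpha}\|\tau^{\otimes n}).\end{aligned}\tag{7}$$

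*Step 2: the fluctuations are small.* The numbers $y_j$ do not depend on $\alpha$, and by (G2) some $\alpha$ has $p_{\Omega_\alpha}(\mathcal B)\ge\eta$. Lemma 7 and Hölder's inequality give $\sum_jy_j\le C_\eta n\theta$, where $\theta:=n^{-1/d}\le\mu$. With $z:=\log n/(d(d+1))$,
$$\theta\Big(2+\log\frac1\theta\Big)=n^{-1/(d+1)}e^{-z}\big(2+(d+1)z\big)\le(d+3)\,n^{-1/(d+1)}\le5\mu.$$
The left side bounds both $g(\theta)$ and $\theta\log(2/\mu)$. By concavity of $g$,
$$\sum_jg(y_j)\le n\,g\Big(\frac1n\sum_jy_j\Big)\le C_\eta n\mu,\qquad\sum_jy_j\log\frac2\mu\le C_\eta n\mu.\tag{8}$$

*Step 3: the entropy term.* Loss commutes with passive unitaries, so (G1) and (G5) give $S(\mathcal L(G))\le\sum_ig(\sinh^2r_i)$.

For $r_i\le1$ we have $\sinh^2r_i\le C\sinh^2r_i'$, and $\sum_i\sinh^2r_i'=\sum_jy_j$. By concavity and (8), these terms sum to at most $C_\eta n\mu$. For $r_i>1$ we have $g(\sinh^2r_i)\le C\sinh^2r_i$. By (G1) and (1), these terms also sum to at most $C_\eta n\mu$.

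*Step 4: the mild states.* Let $p_j$ be the marginals of $p_{\Omega_\alpha}$. The relative entropy of a pure state to the product of its marginals is the sum of their entropies. So data processing and (G5) give
$$D(p_{\Omega_\alpha}\|\tau^{\otimes n})\le\sum_j\big[g(y_j)+D(p_j\|\tau)\big].$$
Since $|\langle\Delta a_j^2\rangle|^2\le y_j(1+y_j)$, (G4) gives
$$\langle a_j^{\dagger2}a_j^2\rangle=\big|\alpha_j^2+\langle\Delta a_j^2\rangle\big|^2+4|\alpha_j|^2y_j+2y_j^2\le2m_j^2+3y_j.$$
Moreover $p_j(1)\le m_j\le p_j(1)+\langle a_j^{\dagger2}a_j^2\rangle$, and the Shannon entropy satisfies $-H(p_j)\le p_j(1)\log p_j(1)$. Therefore
$$\begin{aligned}D(p_j\|\tau)&=-H(p_j)+\log(1+\mu)+m_j\log(1+1/\mu)\\&\le\mu+p_j(1)\log\frac{2p_j(1)}\mu+(2m_j^2+3y_j)\log\frac2\mu\\&\le\mu+\frac{6m_j^2}\mu+3y_j\log\frac2\mu.\end{aligned}$$
As $m_j$ is a sum of squares of Gaussian variables, $\mathbb E_\alpha m_j^2\le3(\mathbb E_\alpha m_j)^2\le\bar n_j^2$. By (1), $\sum_j\bar n_j^2\le C_\eta n\mu^2$. Together with (8), this bounds the last term of (7) by $C_\eta n\mu$ and proves (6). ∎

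*Proof of Theorem 1 (upper bound).* Let $C_*\ge1$ be the constant of Lemma 10. If $\mu\le1/(2C_*)$, that lemma gives $Z_\eta\le(1+4C_*\mu)^{n/2}$. Otherwise $1+\mu\le3C_*\mu$, and we use Lemma 9. In both cases $Z_\eta\le(1+C_\eta\mu s)^{n/2}$. Lemma 1 completes the proof. ∎

### 3.4 SC lower bounds

Our codes consist of product states built from two known single-mode effects. One is the cancellation of a multiphoton amplitude [10, 11]. The other is amplitude squeezing, which can reduce the photon-number variance to order $\bar n^{2/3}$ (see [23]).

**Lemma 11.** *There is a single-mode Gaussian state $\chi$ with $\Pr(k>K)\le1/(16n)$ and $\kappa:=\Pr(k\ge1)\ge c\min\{\mu,1\}$.*

*Proof.* Let $\zeta$ be the largest zero of the Hermite polynomial ${\rm He}_d(x)=x^d-\binom d2x^{d-2}+\cdots$. The squares of its zeros sum to $d(d-1)$, so $\zeta^2\ge K$. For $t^2\le K/2$, consider the unnormalized Gaussian state with Bargmann function $\exp(tz-t^2z^2/2\zeta^2)$. Its Fock amplitudes are
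$$\chi_k(t)=\frac{t^k\,{\rm He}_k(\zeta)}{\zeta^k\sqrt{k!}},\qquad\text{so that}\quad\chi_0=1,\quad\chi_1=t,\quad\chi_{K+1}=0.$$
At $t^2=K/2$ its squared norm is at most $\pi^{-1}\int e^{2t\,{\rm Re}z-|z|^2/2}\,{\rm d}^2z=2e^K$. Since $\chi_k(t)\propto t^k$, for smaller $t$ we get
$$\sum_{k>K}\chi_k(t)^2\le2e^K(2t^2/K)^{K+2}\le(2et^2/K)^{K+2}.$$
Take $t^2=\mu/(8e)$. The right side is then $4^{-K-2}/n$. The squared norm of the state is at least $1+t^2$, which gives the first claim and $\kappa\ge t^2/(1+t^2)$. ∎

**Lemma 12.** *There is a code of size at least $c\exp(cn\min\{\mu,1\})$.*

*Proof.* We use Feinstein's greedy construction [24]. Put $\ell:=\kappa\lfloor n/2\rfloor/2$. The vacuum alone is a code of size one, so we may assume $\ell\ge32$.

For a set $J$ of $\lfloor n/2\rfloor$ modes, let $p_J$ be the distribution obtained with $\chi$ on each mode of $J$ and vacuum elsewhere. Let $\mathcal A_J$ be the set of $\mathbf k\in\mathcal B$ whose support lies in $J$ and has size at least $\ell$. By Lemma 11 and Chebyshev's inequality,
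$$p_J(\mathcal A_J)\ge1-\tfrac1{16}-\tfrac2\ell\ge\tfrac78.$$
The average $\bar p$ of the $p_J$ is permutation invariant, so $\bar p(\mathcal A_J)\le2^{-\ell}$.

Let $D$ denote the union of the decoding sets chosen so far. As long as some $J$ has $p_J(\mathcal A_J\setminus D)\ge\frac34$, add that state to the code, with decoding set $\mathcal A_J\setminus D$. When this process stops, at size $N$, every $J$ has $p_J(D)\ge\frac18$. Hence $\frac18\le\bar p(D)\le N2^{-\ell}$. ∎

**Lemma 13.** *If $\mu\ge1$, there is a code of size at least $(c\mu s)^{n/2}$.*

*Proof.* Let $e^{2r}:=\max\{1,s/40\}$. For $0\le u\le\mu/25$, take the single-mode state with $\langle a\rangle=\sqrt u$ and squeezing $r$ along the displacement. By (2) we have $s^3\le8\mu$, so its photon-number variance is
$$ue^{-2r}+\tfrac12\sinh^22r\le3\mu/s.$$

We check that $\Pr(k>K)\le1/(16n)$. If $s\le40$, the state is coherent. The assumption $\mu\ge1$ means that $n^{1/(d+1)}\le K\le2^d$, so
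$$\Pr(k\ge d)\le(eu/d)^d\le(e/25)^d\,n^{-d/(d+1)}\le\frac{(2e/25)^d}n\le\frac1{16n}.$$
If $s>40$, then $e^{2r}\le K/(20\log2n)$. The real and imaginary parts of the heterodyne outcome are independent, with variances at most $e^{2r}/2$. For $t=e^{-2r}/2$ this gives $\mathbb Ee^{t|\beta|^2}\le2e^{2tu}$. By (G3) and $u\le K/4$,
$$\Pr(k>K)\le2e^{2tu-tK}\le2e^{-tK/2}\le2(2n)^{-5}\le\frac1{16n}.$$

Now take products of these states, labelled by $\mathbf u\in[0,\mu/25]^n$, and put $\delta:=(3n\mu/s)^{1/2}$. With probability at least $\frac78$, the pattern lies in $\mathcal B$ and within Euclidean distance $4\delta$ of its mean $(u_j+\sinh^2r)_j$. So labels at mutual distance greater than $8\delta$ form a code.

For a maximal such set of labels, the balls of radius $8\delta$ around them cover the cube. Each ball has volume at most $(C\mu/s)^{n/2}$. The code therefore has at least $(\mu/25)^n(C\mu/s)^{-n/2}$ elements. ∎

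*Proof of Theorem 1 (lower bound).* If $\mu\le1$, then $s\le2$ by (2), and Lemma 12 gives a code of size at least $c(1+c\mu s)^{n/2}$. If $\mu\ge1$, Lemmas 12 and 13 give a code of size at least $c\max\{e^{2c},c\mu s\}^{n/2}$. This maximum is at least $1+c'\mu s$ for a universal $c'>0$. Lemma 2 completes the proof. ∎

We can now verify that Theorem 2 is sharp. For fixed $K$, the state $\chi^{\otimes n}$ has $p(\mathcal B)\ge\frac{15}{16}$ and $\bar n_j\ge cn^{-1/(K+2)}$. Every norm of $\bar{\mathbf n}$ with index smaller than $K+2$ thus diverges with $n$, so the index cannot be lowered. A single squeezed vacuum has $p(2l)=\binom{2l}l4^{-l}\tanh^{2l}r/\cosh r$. For $\bar n\ge K$ this gives $p(\mathcal B)\ge c\sqrt{K/\bar n}$, which matches the factor $K$ and the exponent $\frac12$.

## 4 Discussion of other probes and detectors

### 4.1 Non-Gaussian probes

Suppose we allow all probes with $\rho\le B\rho_0$, where $B\ge1$ is fixed and $\rho_0$ is any mixture of Gaussian states. This family is closed under Gaussian channels. By Cauchy–Schwarz it contains every state $\sum_ic_i|G_i\rangle$ with Gaussian $G_i$ and $(\sum_i|c_i|)^2\le B$. The large-amplitude cat states considered in [4] are an example.

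If $w$ is an $(\eta/B)$-envelope for Gaussian states, then $Bw$ is an $\eta$-envelope for this family. Hence Theorem 1 still holds, with $C_{\epsilon/B}$ in place of $C_\epsilon$.

Fock states resolve all $(K+1)^n$ patterns, and Theorem 3 quantifies their cost. For $|\mathbf k\rangle$, the infimum of the admissible $B$ is the inverse Gaussian fidelity [13, 14]. One inequality follows by taking the expectation in $|\mathbf k\rangle$, and the other by averaging a Gaussian state over phases. So the robustness of non-Gaussianity of $|\mathbf k\rangle$ is $e^{O(n)}\prod_j(k_j+1)^{1/3}$.

### 4.2 Other detector conventions

A *saturating* detector reports "more than $K$" as an additional outcome of each mode, instead of rejecting. Lemmas 1 and 2 apply unchanged to its $(K+2)^n$ outcomes, and at fixed accuracy its SC is $(1+\Theta(K^{2/3}))^n$, up to a constant factor.

For the upper bound, apply Theorem 3 to the reduced state of the unsaturated modes. This gives a $0$-envelope of mass $(1+CK^{2/3})^n$. For the lower bound, vacuum and bright coherent states give a code of size $2^n$. The packing in Lemma 13, with $e^{2r}=K^{1/3}$ and $u\le K/25$, gives one of size $(cK^{2/3})^n$, because truncating a count at $K+1$ only moves it closer to its mean. Thus the exponent $\frac23$ holds under both conventions, while the first three rows of Table 1 are due to the rejection of overflows.

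Finally, Ref. [4] writes the constraint on $q$ as $\sum_{\mathbf k}q_{\mathbf k}\le1$. We have allowed all $q$ for which $M_q$ is a measurement operator, as is needed to merge two patterns into one deterministic outcome. Our upper bounds cover both classes. Under the stricter constraint $\|q\|_2\le1$, so the left side of (4) is at most $\sqrt T$ and the SC is bounded independently of $n$ and $K$.

## 5 Conclusions

We have determined the SC of learning a coarse-grained photodetector from Gaussian circuits, for every number of modes and every cutoff. At fixed cutoff the problem is superpolynomial but subexponential in $n$. At large cutoff each mode contributes about $K^{2/3}$ distinguishable levels. In all regimes, entangled Gaussian probes improve on product ones at most through the constants in Theorem 1.

Theorems 2 and 3 do not refer to learning. The first limits the size of any Gaussian boson sampling experiment that must avoid collisions or detector overflow, whatever its interferometer, squeezing and displacement. The second provides fidelity thresholds for certifying non-Gaussianity on any number of modes.

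Our bounds are tight at fixed accuracy, and we have not optimized their dependence on $\epsilon$. As $\epsilon\to0$, the fat-shattering dimension rises to the pseudo-dimension $(K+1)^n$, and the form of this crossover remains open. So do the best constant per mode in Theorem 3 and the computational cost of learning.

## Appendix A Variance of a sum of single-mode observables

Here we prove Lemma 5. As in the classical proof of Gebelein's inequality, we expand in Wick polynomials to reduce the question to linear observables. See [25] for a related reduction for the maximal correlation of Gaussian states. Nearly pure marginals need extra care, and this is where Hermiticity is used.

*Local normal form.* Let $V_j$ be the covariance matrix of mode $j$, so that $\frac14I\le V_j\le I$. By Williamson's theorem there is a combination $b_j$ of the two centred quadratures of this mode with
$$[b_j,b_j^\dagger]=1,\qquad\langle b_j^2\rangle=0,\qquad\langle b_j^\dagger b_j\rangle=\nu_j:=\sqrt{\det V_j}-\tfrac12.$$
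Its coefficient vector $z_j\in\mathbb C^2$ satisfies $z_j^\dagger V_jz_j=\nu_j+\frac12\le1$, so $|z_j|^2\le4$. The vectors $u_j:=b_j^\dagger\Omega$ and $v_j:=b_j\Omega$ are orthogonal, with squared norms $1+\nu_j$ and $\nu_j$.

For $L=\sum_j\lambda_jb_j$, the bound $V\le I$ gives $\|L\Omega\|^2+\|L^\dagger\Omega\|^2\le8\sum_j|\lambda_j|^2$. Hence $\sum_j|u_j\rangle\langle u_j|\le8$ and $\sum_j|v_j\rangle\langle v_j|\le8$. It follows that the operators
$$H_j:=A^\dagger(u_j)A(u_j)+A^\dagger(v_j)A(v_j)$$
satisfy $\sum_jH_j\le16h$ on the space of $h$ quasi-particles.

*Wick expansion.* Fix $j$, and define $W_{il}$ by
$$\sum_{i,l\ge0}\frac{x^iy^l}{i!\,l!}W_{il}=\frac{e^{xb_j^\dagger+yb_j}}{\langle e^{xb_j^\dagger+yb_j}\rangle}.$$
These operators form a basis of the polynomials in $a_j,a_j^\dagger$, and $W_{il}^\dagger=W_{li}$. By (G4), $W_{il}\Omega=A^\dagger(u_j)^iA^\dagger(v_j)^l\Omega$. These vectors are orthogonal eigenvectors of $H_j$, with squared norms and eigenvalues
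$$w_{il}=i!\,l!\,(1+\nu_j)^i\nu_j^l,\qquad E_{il}=i(1+\nu_j)+l\nu_j.$$
Write $F_j=\sum t_{il}W_{il}$. Hermiticity gives $|t_{il}|=|t_{li}|$.

Let $\Phi_j$ be the component of $F_j\Omega$ with $h\ge1$ quasi-particles. Then
$$\|\Phi_j\|^2=\sum_{i+l=h}|t_{il}|^2w_{il},\qquad\langle\Phi_j,H_j^{-1}\Phi_j\rangle=\sum_{i+l=h}|t_{il}|^2\frac{w_{il}}{E_{il}},$$
where terms with $w_{il}=0$ are omitted and $H_j$ is inverted on its support. If $i\ge l$, then $E_{il}\ge h/2$. If $i<l$, then $E_{il}\ge h\nu_j$ and $w_{il}\le\nu_jw_{li}$, so the term is at most $|t_{li}|^2w_{li}/h$. Therefore
$$\langle\Phi_j,H_j^{-1}\Phi_j\rangle\le\frac3h\|\Phi_j\|^2.$$

*Summation.* For any unit vector $\Psi$ with $h$ quasi-particles, Cauchy–Schwarz gives
$$\Big|\sum_j\langle\Psi,\Phi_j\rangle\Big|^2\le\sum_j\langle\Psi,H_j\Psi\rangle\sum_j\langle\Phi_j,H_j^{-1}\Phi_j\rangle\le48\sum_j\|\Phi_j\|^2.$$
Thus $\|\sum_j\Phi_j\|^2\le48\sum_j\|\Phi_j\|^2$. Summing over $h\ge1$ proves the lemma. ∎

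## References

[1] J. S. Lundeen et al., "Tomography of quantum detectors", Nat. Phys. **5**, 27 (2009).

[2] S. Aaronson, "The learnability of quantum states", Proc. R. Soc. A **463**, 3089 (2007).

[3] H.-C. Cheng, M.-H. Hsieh, P.-C. Yeh, "The learnability of unknown quantum measurements", Quantum Inf. Comput. **16**, 615 (2016).

[4] M. Rosati, "A learning theory for quantum photonic processors and beyond", Quantum (2024), arXiv:2209.03075.

[5] F. A. Mele, "Advances in quantum learning theory with bosonic systems", arXiv:2605.08082.

[6] S. Chen et al., "What resources are needed for optimal learning of bosonic Gaussian states?", arXiv:2603.18136.

[7] S. Aaronson, A. Arkhipov, "The computational complexity of linear optics", arXiv:1011.3245.

[8] A. Arkhipov, G. Kuperberg, "The bosonic birthday paradox", arXiv:1106.0849.

[9] N. Quesada, J. M. Arrazola, N. Killoran, "Gaussian boson sampling using threshold detectors", arXiv:1807.01639.

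[10] M.-A. Lemonde, N. Didier, A. A. Clerk, "Antibunching and unconventional photon blockade with Gaussian squeezed states", arXiv:1410.6510.

[11] I. Straka et al., "Quantum non-Gaussian multiphoton light", arXiv:1611.02504.

[12] U. Chabaud et al., "Certification of non-Gaussian states with operational measurements", arXiv:2011.04320.

[13] L. Lami, B. Regula, R. Takagi, G. Ferrari, "Framework for resource quantification in infinite-dimensional general probabilistic theories", Phys. Rev. A **103**, 032424 (2021).

[14] O. Hahn, R. Takagi, G. Ferrini, H. Yamasaki, "Classical simulation and quantum resource theory of non-Gaussian optics", arXiv:2404.07115.

[15] A. Serafini, *Quantum Continuous Variables*, CRC Press (2017).

[16] Yu. M. Shtarkov, "Universal sequential coding of single messages", Probl. Inf. Transm. **23**, 175 (1987).

[17] P. L. Bartlett, S. Mendelson, "Rademacher and Gaussian complexities: risk bounds and structural results", J. Mach. Learn. Res. **3**, 463 (2002).

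[18] E. H. Lieb, "Gaussian kernels have only Gaussian maximizers", Invent. Math. **102**, 179 (1990).

[19] F. Girardi et al., "Is it Gaussian? Testing bosonic quantum states", arXiv:2510.07305.

[20] N. Burq, S. Dyatlov, R. Ward, M. Zworski, "Weighted eigenfunction estimates with applications to compressed sensing", SIAM J. Math. Anal. **44**, 3481 (2012), arXiv:1111.2383.

[21] G. Szegő, *Orthogonal Polynomials*, 4th ed., American Mathematical Society (1975).

[22] B. Regula, L. Lami, G. Ferrari, R. Takagi, "Operational quantification of continuous-variable quantum resources", arXiv:2009.11302.

[23] M. Kitagawa, Y. Yamamoto, "Number-phase minimum-uncertainty state with reduced number uncertainty in a Kerr nonlinear interferometer", Phys. Rev. A **34**, 3974 (1986).

[24] A. Feinstein, "A new basic theorem of information theory", Trans. IRE Prof. Group Inf. Theory **4**, 2 (1954).

[25] S. Beigi, S. Rahimi-Keshari, "Quantum maximal correlation for Gaussian states", arXiv preprint (2023).
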